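# How Short Can the List Be? Identifying Geometric Mixtures of Multinomial Logits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consumers rarely rank more than a few of the items on offer, so a useful model of a population should be recoverable from the tops of their rankings. For a mixture of $K$ multinomial logit (MNL) models over $n$ items, this is impossible in the worst case unless the lists have length at least $2K-1$ (cf. [15]). The examples that show this give equal weights to all items but one. Ammar, Oh, Shah and Voloch [1] singled out *geometric* components, in which no two weights are equal. We ask what this condition alone achieves, and find that it shortens the lists exponentially. For $n$ above an absolute constant, every geometric mixture with $K<n$ components is determined, among all mixtures of at most $K$ MNL models, by the distribution of its top-$O(\log^3 (2K))$ lists. The components need not be generic or separated from each other. The condition $K<n$ is sharp even for complete rankings, and lists longer than $\log_2K$ are necessary. For geometric mixtures with $O(n)$ components, top-$O(\log^3n)$ lists still determine the distribution of the complete ranking, among mixtures with $O(n)$ components. These results concern exact distributions and give no bounds on sample size or running time.

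## Model and Problem Statement

We fix the model and the data, recall what is known, and pose the question.

**The MNL Model:** let $w\in\mathbb R^n$ be positive, and write $w(S)=\sum_{i\in S}w_i$. The MNL, or Plackett–Luce, model gives the ranking $\sigma=(\sigma_1,\dots,\sigma_n)$ probability

$$\mathbb P(\sigma;w)=\prod_{t=1}^n\frac{w_{\sigma_t}}{w(\{\sigma_t,\dots,\sigma_n\})}.$$

Proportional vectors define the same model and are identified. The *top-$l$ list* is $(\sigma_1,\dots,\sigma_l)$.

**The MMNL Model:** a mixture with $K$ components is a probability measure $\mu$ supported on $K$ weight vectors. It generates a ranking by drawing $w$ from $\mu$ and then $\sigma$ from $\mathbb P(\cdot;w)$.

**Definition 1.** *(Geometric mixture, cf. [1])* A vector is *$a$-geometric* if, after sorting, each entry is at least $a$ times the next. A mixture is *geometric* if its components are $a$-geometric for some $a>1$. Equivalently, no component has two equal weights.

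**Problem Statement:** for which $n$, $K$ and $l$ is *every* geometric mixture determined by its top-$l$ law?

The two theorems of [1] lie on either side of this question. Their lower bound has $K=n/2$ and logarithmic length, but uses limiting, deterministic components. Their positive result uses geometric components, but with fixed $K$ and random orders. For deterministic components, Mao and Wu [11] later showed that rankings of $l$-element subsets suffice exactly when $l\ge2\lfloor\log_2K\rfloor+2$.

For actual MNL components, the known obstructions are linear in $K$. Identifiability fails when $n\le2K-1$ (cf. [14]), and it fails for every $n$ when $l\le2K-2$ (cf. [15]). Both constructions use $n-1$ tied weights. The positive results that we know of treat $K=2$ (cf. [14][15]), generic parameters (e.g. [14]), or mixtures satisfying rank and incoherence conditions (e.g. [12]). None covers all geometric mixtures.

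## Main Results

We first record the limits of what can be true, and then give sufficient conditions that nearly meet them.

**Lower Bounds:** ties are not the only source of ambiguity.

**Theorem 1.** *Fix $a>1$.*

*(i) For $n\ge2$, some $a$-geometric MNL model has the same law on complete rankings as a mixture of $n$ other $a$-geometric models.*

*(ii) For $l\ge1$ and $n\ge2l+2$, two different uniform mixtures of $2^l$ $a$-geometric components have the same top-$l$ law.*

*(iii) For $n\ge3$ and $1\le l\le n/2$, there are two geometric mixtures (not necessarily $a$-geometric), with at most $l\cdot n$ components in total, that have the same top-$l$ law but different laws on complete rankings.*

These examples adapt familiar ideas. Part (i) is a form of the exchangeability of Pólya's urn (cf. [3]). Part (ii) is a parity construction like those behind the lower bounds of [1][11]. Part (iii) varies a single weight, as in [14].

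**Sufficient Conditions:** our main result reaches the limit in (i) exactly, and the limit in (ii) up to the exponent of the logarithm.

**Theorem 2.** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $K<n$ and $C\log^3(2K)\le l\le n$. Then a geometric mixture with at most $K$ components is the only mixture of at most $K$ MNL models, geometric or not, with its top-$l$ law.*

Thus excluding ties reduces the required length from linear to polylogarithmic in $K$. It also permits $n-1$ components, whereas with ties identifiability already fails above $n/2$. Beyond $n-1$ components the parameters can be lost, but short lists still predict everything that complete rankings do.

**Theorem 3.** *For every integer $\lambda\ge1$ there are $C_\lambda$ and $n_\lambda$ with the following property. Let $n\ge n_\lambda$ and $C_\lambda\log^3n\le l\le n$. Suppose a geometric mixture and an arbitrary mixture have at most $\lambda n$ components in total and the same top-$l$ law. Then they have the same law on complete rankings.*

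By Theorem 1(iii), the range $\lambda n$ is optimal up to a polylogarithmic factor. The constants in both theorems are very large, and we leave open whether the exponent 3 can be lowered to 1.

**The Method:** the main step (Lemma 3) uses $O(\log^3n)$ list positions to separate one component from linearly many others, provided each differs from it on a constant fraction of the items. It combines four tools from other areas:

- a comparison of random walks, going back to Halász and to Kahn, Komlós and Szemerédi (cf. [7][9][13]);
- a description of the span of products of linear forms (cf. [4]);
- extraction of $q$-th roots in characteristic $q$ (cf. [8]);
- linear matrix factorizations (cf. [2][5]), used through a rank bound that is multiplicative under tensor products (cf. [6]).

We reprove the forms that we need. The remaining components differ on few items, and we treat them combinatorially.

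## Proofs

**Proof of Theorem 1:** (i) We claim that

$$\sum_{i=1}^n v_i\,\mathbb P(\sigma;v+\delta e_i)=v([n])\,\mathbb P(\sigma;v) \tag{1}$$

as rational functions of $\delta$. Put $U_t=v(\{\sigma_t,\dots,\sigma_n\})$, $U_{n+1}=0$, and $g_p=\prod_{t\le p}(U_t+\delta)^{-1}\prod_{t>p}U_t^{-1}$. After division by $\prod_iv_i$, the term $i=\sigma_p$ on the left is
$$(U_p+\delta-U_{p+1})g_p=U_pg_{p-1}-U_{p+1}g_p.$$
The sum telescopes to $U_1g_0$, which proves (1). Now take $v_i=(2a)^i$ and $\delta=1$.

(ii) Take an $a$-geometric vector and $l+1$ disjoint pairs of items. Swap the two weights in an even number of pairs for one mixture, and in an odd number for the other. Any top-$l$ list misses some pair entirely. Swapping that pair changes the parity and preserves the probability of the list.

(iii) Take $w=(x,1,2,\dots,n-1)$ with $x>n$. As a function of $x$, each top-$l$ probability is a linear combination of $1$ and the functions $1/(x+s)$. Here $\binom n2-s$ is a sum of at most $l-1$ of the fixed weights, so $s$ takes at most $(l-1)(n-1)+1$ values. Any $r=(l-1)(n-1)+3\le l\cdot n$ values of $x$ therefore give linearly dependent top-$l$ laws. Splitting a dependence by sign gives two mixtures.

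Complete rankings reveal the choice probabilities $x/(x+s)$ for all $s=0,\dots,\binom n2$. Since $r\le\binom n2+1$ and Cauchy matrices have full rank, the two complete laws differ. ∎

**Null Measures:** from now on $n$ is large, the integer $\lambda\ge1$ and $\varepsilon\in(0,1/100]$ are fixed, and implied constants may depend on both. We work on item sets $I\subseteq[n]$ that contain item 1 and have at least $0.98n$ elements.

A vector $w\in\mathbb R^I$ is *admissible* if $w(Z)>0$ whenever $|Z|\ge0.9n$. Positive vectors are admissible. A *measure* is a finitely supported signed measure on admissible vectors, with positive multiples identified. The points of its support are its *atoms*.

For disjoint sets $R,Z$, let $\mathcal F(R,Z)$ be the span of the functions

$$\prod_{t=1}^T\frac{w(Z_t)}{w(Z_t\cup S_t)},\qquad Z_t=Z\cup B_{t+1}\cup\dots\cup B_T,\quad S_t\subseteq B_t, \tag{2}$$

over all ordered partitions $(B_1,\dots,B_T)$ of $R$. This space contains $1$. Concatenating partitions gives

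$$\mathcal F(R,R'\cup Z)\cdot\mathcal F(R',Z)\subseteq\mathcal F(R\cup R',Z). \tag{3}$$

A measure $c$ on $I$ is *$l$-null* if it annihilates $\mathcal F(R,I\setminus R)$ for every $R\subseteq I\setminus\{1\}$ with $|R|\le l$. Only $l=O(\log^3n)$ is used. Item 1 is never removed, so that it can later stand for a group of merged items.

For $f\in\mathcal F(R,I\setminus R)$, define $f*c$ on $I\setminus R$ as follows: multiply the masses by $f$, delete the coordinates in $R$, and merge proportional atoms. By (3), if $c$ is $l$-null then $f*c$ is $(l-|R|)$-null.

**Lemma 1.** *If two mixtures have the same top-$l$ law, their difference is $l$-null.*

*Proof.* Give item $i$ an independent exponential arrival time of rate $w_i$. The order of arrival has law $\mathbb P(\cdot;w)$. The $t$-th factor of (2) is the probability that the earliest item of $Z_t\cup S_t$ lies in $Z_t$. This event depends on the clocks of $S_t$ and the earliest time in $Z_t$. The later events depend only on the order within $Z_t$, which is independent of these. So (2) is the probability of the intersection.

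The top-$|R|$ list decides each event. Either it contains an item of $Z_t\cup S_t$, or it lies in $R\setminus S_t$, which forces $S_t=\emptyset$. ∎

For positive $v$, define
$$\Pi(v,\delta)=\sum_iv_i\,[v+\delta e_i]-v([n])\,[v],$$
where $[w]$ is a unit mass at $w$. We call $v$ the *centre* and the vectors $v+\delta e_i$ the *leaves*. If $\delta>-v_i$ for more than $n/2$ items, the leaves are admissible, and $\Pi(v,\delta)$ is null. For $\delta>0$ this follows from (1) and Lemma 1, and it extends because (2) is rational.

**Three Tests:** the first test compares two items. For $u_i,u_{i'}>0$,

$$h(w)=\frac{w_i/u_i-w_{i'}/u_{i'}}{w(Z\cup\{i,i'\})}\ \in\ \mathcal F(\{i,i'\},Z). \tag{4}$$

Indeed, $w_i/w(Z\cup\{i,i'\})=1-w(Z\cup\{i'\})/w(Z\cup\{i,i'\})$, and likewise for $i'$. The second test compares totals.

**Lemma 2.** *Suppose $u$ is positive on $J$ and takes at least $n/10$ values there. Then some $B\subseteq J$ with $|B|=O(\log n)$ has the following property. Given $Z$ disjoint from $B$, a number $z_0>0$, and at most $\lambda n$ other positive numbers, there is $\varphi\in\mathcal F(B,Z)$ which, on vectors agreeing with $u$ on $B$, is a function of $w(Z)$ that is nonzero at $z_0$ and zero at the other numbers.*

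*Proof.* Choose items greedily, and let $\Sigma$ be the set of their subset sums. We have $\sum_{x>0}|\Sigma\cap(\Sigma+x)|\le|\Sigma|^2/2$. So while $|\Sigma|\le n/20$, one of the at least $n/20$ unused values has $|\Sigma\cap(\Sigma+x)|\le|\Sigma|/2$. Adding it enlarges $\Sigma$ by a factor of at least $3/2$. Thus $O(\log n)$ items give more than $n/20$ sums.

Let $B$ be the union of $21\lambda$ disjoint such sets. Since $|\Sigma+\Sigma'|\ge|\Sigma|+|\Sigma'|-1$, its set $\Sigma$ of subset sums has more than $\lambda n$ elements. The functions $z/(z+s)$, $s\in\Sigma$, span all $zg(z)/\prod_s(z+s)$ with $\deg g<|\Sigma|$. Choose $g$ with exactly the prescribed roots. ∎

The third test removes distant vectors. Its proof is given at the end.

**Lemma 3.** *Let $u$ be admissible, positive on $J\subseteq I$, and take at least $n/2$ values there. Let $W$ consist of at most $\lambda n$ admissible vectors, each differing from every real multiple of $u$ on at least $\varepsilon n$ items of $J$. For some $L=O(\log^3n)$, a uniformly random $L$-subset $R$ of $J$ has the following property with probability $1-o(1)$. For every $Z\subseteq I\setminus R$ with $|Z|\ge0.9n$, some $f\in\mathcal F(R,Z)$ is nonzero at $u$ and vanishes on $W$.*

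**Atoms Have Many Neighbors:** we first rule out null measures whose atoms share many coordinates.

**Lemma 4.** *Let $|I|\ge0.985n$, and let $c\ne0$ have at most $\lambda n$ atoms. Suppose they all agree with $u$ on a set $G\not\ni1$, where $u$ is positive and takes at least $n/5$ values. Then $c$ is not $l$-null for some $l=O(\log^2n)$.*

*Proof.* Vectors that agree with $u$ on $G$ are proportional only if they are equal. Suppose there are at least two atoms. If all have the same total, delete an item other than 1 on which they do not all agree, using $f=1$. No atoms merge, and the totals are no longer all equal.

Now choose a total attained by at least one and at most half of the atoms. Apply Lemma 2 with $B\subseteq G$ to remove the atoms with other totals. Deleting $B$ merges nothing.

After $O(\log n)$ such rounds, which use $O(\log^2n)$ items, one atom of nonzero mass remains. A null measure has total mass zero, so $c$ was not null. ∎

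For positive vectors, let $d(u,w)$ be the least number of items on which $w$ differs from a multiple of $u$. This is a metric on weight vectors up to scaling.

**Proposition 1.** *There is $C_1=C_1(\lambda,\varepsilon)$ with the following property. Let $|I|\ge0.99n$, and let $c$ be $(C_1\log^3n)$-null with at most $\lambda n$ atoms, all positive vectors. If an atom $u$ takes at least $0.9n$ values, then at least $n/4$ atoms lie within distance $\varepsilon n$ of $u$.*

*Proof.* Suppose the set $\mathcal N$ of these atoms has fewer than $n/4$ elements. Scale each $w\in\mathcal N$ to agree with $u$ outside a set $E(w)$ of at most $\varepsilon n$ items, and to differ from it on $E(w)$.

*Removing the distant atoms.* Apply Lemma 3 to the atoms outside $\mathcal N$, with $J=I\setminus\{1\}$ and $\varepsilon/2$ in place of $\varepsilon$. The probability that $R$ contains some $E(w)$ of size at least 2 is $O(nL^2/n^2)=o(1)$. Fix an $R$ that contains none and has the property in Lemma 3.

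For each $w\in\mathcal N$ with $E(w)\not\subseteq R$, mark one item of $E(w)\setminus R$. Choose $B$ by Lemma 2 among the unmarked items outside $R\cup\{1\}$, and put $Z=I\setminus(B\cup R)$.

If $E(w)$ is a single item of $R$, then $w$ agrees with $u$ on $B$ and has a different total on $R\cup Z$. So some $\varphi\in\mathcal F(B,R\cup Z)$ vanishes at all such $w$ and is nonzero at $u$. Take $f\in\mathcal F(R,Z)$ from Lemma 3.

The measure $(\varphi f)*c$ is supported on restrictions of members of $\mathcal N$. Every surviving $w\ne u$ differs from $u$ at a marked item of $Z$, so it does not merge with $u$. Hence this measure is nonzero.

*Halving the rest.* Any $r$ distinct vectors are pairwise distinct on some set of at most $r-1$ coordinates. Choose such a set $A$ for the present atoms, so $|A|<n/4$. Deleting $o(n)$ items outside $A$ merges no atoms.

Let $G$ consist of the items outside $A\cup\{1\}$ at which at most a quarter of the current atoms differ from $u$. At most $4\varepsilon n$ items fail the last condition, so $u$ takes at least $n/2$ values on $G$. Suppose some atom $w$ differs from $u$ at $i\in G$. Choose $i'\in G$ where it agrees with $u$. The test (4) is nonzero at $w$ and vanishes on at least half of the atoms. Apply it, and recompute $G$.

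After $O(\log n)$ steps we have a nonzero null measure whose atoms all agree with $u$ on $G$. For large $C_1$, this contradicts Lemma 4. ∎

**The Neighborhood of an Atom:** Proposition 1 forces neighboring atoms into the pattern (1).

**Proposition 2.** *There is $C_2=C_2(\lambda)$ with the following property. Let $c$ be $(C_2\log^3n)$-null on $[n]$ with at most $\lambda n$ atoms, all positive vectors. Let $u$ be an atom with distinct entries. Then there are a set $\mathcal C\ni u$ of atoms and a set $G$ of at least $0.99n$ items such that*

$$c|_{\mathcal C}=\sum_{s=1}^m\gamma_s\,\Pi(v^s,\delta_s),\qquad \gamma_s\ne0,\quad\delta_s\ne0. \tag{5}$$

*Each centre $v^s$ is positive and agrees with $u$ on $G$. The leaves $v^s+\delta_se_i$ with $i\in G$ are distinct atoms of $c$, with masses $\gamma_su_i$.*

*Proof.* *Step 1: isolating a cluster.* Put $\Lambda=100\lambda$ and $\varepsilon=\Lambda^{-(8\lambda+3)}$. Consider the $4\lambda+1$ shells
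$$\varepsilon\Lambda^kn<d(u,w)\le\varepsilon\Lambda^{k+1}n,\qquad k=1,3,\dots,8\lambda+1.$$
Atoms in these shells take at least $0.99n$ values, and atoms in different shells are more than $2\varepsilon n$ apart. If every shell held an atom, Proposition 1 would give more than $\lambda n$ atoms. So for some $\Delta\in[\varepsilon,\Lambda^{-2}]$, no atom has $\Delta n<d(u,w)\le\Lambda\Delta n$.

Let $\mathcal C$ be the set of atoms within distance $\Delta n$ of $u$, scaled to agree with $u$ on all but at most $\Delta n$ items. Let $G$ consist of the items other than 1 at which at most $n/10$ members of $\mathcal C$ differ from $u$. Counting gives
$$n-|G|\le1+\Lambda\Delta n/10\le n/100.$$
Hence each atom outside $\mathcal C$ differs from every multiple of $u$ on at least $\varepsilon n$ items of $G$.

*Step 2: a cancellation.* Take distinct $i,i'\in G$ and a set $B\subseteq G\setminus\{i,i'\}$ of size $O(\log n)$. Let $Z$ be the remaining items, let $\varphi\in\mathcal F(B,Z\cup\{i,i'\})$, and let $h$ be as in (4). Then

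$$(\varphi h)*(c|_{\mathcal C})=0. \tag{6}$$

Indeed, $h$ is nonzero on at most $n/5$ members of $\mathcal C$. Their restrictions to $Z$ are more than $\varepsilon n$ away from the restrictions of all atoms outside $\mathcal C$. Any atom of the left side of (6) would therefore violate Proposition 1 for the null measure $(\varphi h)*c$.

*Step 3: each $w\in\mathcal C$ differs from $u$ on at most one item of $G$.* Suppose $w$ differs from $u$ at $i\in G$, and agrees with $u$ on a set $J\subseteq G$ of at least $n/5$ items. Choose $i'\in J$, and choose $B\subseteq J\setminus\{i'\}$ by Lemma 2. Take $\varphi$ nonzero at $w$ and zero at the other members of $\mathcal C$ that differ from $w$ only at $i$.

Since $h(w)\ne0$, (6) requires another surviving $w'\in\mathcal C$ that agrees with $w$ on $Z$. It must differ from $w$ somewhere in $B\cup\{i'\}$. Remove these items from $J$ and repeat. If initially $|J|\ge0.45n$, we obtain $\Omega(n/\log n)$ members of $\mathcal C$ that agree with $w$ outside $J\cup\{i\}$ and are pairwise distinct on $J$.

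Now suppose $w$ differs from $u$ at two items $i_1,i_2\in G$. Choose disjoint $J_1,J_2\subseteq G$, each of size at least $0.45n$, on which $w$ agrees with $u$. Apply the construction to $w$ with $(i_1,J_1)$, and then to each resulting atom with $(i_2,J_2)$. This yields $\Omega(n^2/\log^2n)$ distinct atoms, a contradiction.

*Step 4: the masses.* Suppose $w\in\mathcal C$ differs from $u$ at $i\in G$. Write $w=v+\delta e_i$, where $v$ agrees with $u$ on $G$. Take any other $i'\in G$, and choose $B\subseteq G\setminus\{i,i'\}$ by Lemma 2.

By Step 3, members of $\mathcal C$ on which $h\ne0$ agree with $u$ on $B$. Choose $\varphi$ nonzero at $w$ and zero at those among them whose total differs from that of $w$. The only survivors with the same restriction to $Z$ as $w$ are $w$ itself and possibly $v+\delta e_{i'}$. At these two vectors $\varphi$ has the same value, while $h$ has values proportional to $1/u_i$ and $-1/u_{i'}$. So (6) gives
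$$c(v+\delta e_i)/u_i=c(v+\delta e_{i'})/u_{i'}.$$
Thus for some $\gamma\ne0$, every leaf $v+\delta e_{i'}$ with $i'\in G$ is an atom of mass $\gamma u_{i'}$. In particular $\delta>-u_{i'}$ for all $i'\in G$, so $\Pi(v,\delta)$ is null.

*Step 5: nothing remains.* Subtract $\gamma\Pi(v,\delta)$ from $c|_{\mathcal C}$ for each pair $(v,\delta)$ found in Step 4, and call the result $c'$. Each subtraction removes $|G|$ atoms and adds at most $n-|G|+1$. So $c'+c|_{\mathcal C^c}$ is null and has at most $\lambda n$ atoms. All atoms of $c'$ agree with $u$ on $G$.

If $c'\ne0$, apply Lemma 3 to one of its atoms, with $J=G$ and $W$ the atoms outside $\mathcal C$. Deleting $R\subseteq G$ merges no atoms of $c'$. We obtain a nonzero null measure whose atoms agree with $u$ on $G\setminus R$, contradicting Lemma 4. ∎

**Proof of Theorem 2:** let $\mu$ be geometric, let $\mu'$ be a competitor with the same top-$l$ law, and suppose $c=\mu-\mu'\ne0$. Then $c$ has at most $K$ atoms of each sign. Its atoms of positive mass belong to $\mu$ and so have distinct entries. Let $u$ be one of them.

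Choose $n_0$ large enough for Proposition 1 with $(\lambda,\varepsilon)=(2,1/100)$ and Proposition 2 with $\lambda=2$. Put $n'=\max(9K,n_0)$. For large $C$, the length $l$ exceeds the lengths that these propositions require for up to $n'$ items.

*The case $n>n'$.* Normalize all atoms to have total 1. Choose $n'-1$ items on which they are pairwise distinct. Merge the other items into a single new item 1 by adding their weights. The atoms stay distinct, and the measure stays null after relabeling, by Lemma 1. Proposition 1, with $n'$ in place of $n$, gives at least $n'/4>2K$ atoms, a contradiction.

*The case $n\le n'$.* Apply Proposition 2. All vectors in (5) agree with $u$ on all but at most one item of $G$, so they are proportional only if they are equal. Each term of (5) supplies at least $0.99n$ atoms with the sign of $\gamma_s$. Hence there is at most one term of each sign. A single term would give $n$ atoms of one sign. Therefore

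$$c|_{\mathcal C}=\gamma\,\Pi(v,\delta)-\gamma'\,\Pi(v',\delta'),\qquad\gamma,\gamma'>0.$$

The leaves of $v$ at items of $G$ have distinct entries, and so $v$ does too.

If no leaf is shared, the $n$ leaves of $v$ have positive mass, which is impossible. So $v+\delta e_i=v'+\delta'e_k$ for some $i,k$. As the two pairs are distinct, $v\ne v'$. Thus $v'$ has positive mass and $v$ has negative mass.

Suppose only one leaf is shared. The other $n-1$ leaves of $v$ have positive mass, so $v'$ must be one of them. Likewise $v$ is a leaf of $v'$. This forces $\delta'=-\delta$ and $v'-v=\delta e_p$ for some $p$. But the shared leaf gives $v'-v=\delta(e_i+e_k)$, a contradiction.

Suppose a second leaf $v+\delta e_{i'}=v'+\delta'e_{k'}$ is shared. Then $\delta(e_i-e_{i'})=\delta'(e_k-e_{k'})$. Since $v\ne v'$, we get
$$\delta'=-\delta,\qquad k=i',\qquad k'=i,\qquad v'=v+\delta(e_i+e_k).$$
No third leaf is shared, and neither centre is a leaf of the other. The unshared leaves and the centres already give $n-1$ atoms of each sign. Both shared leaves must therefore have mass zero:
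$$\gamma v_i=\gamma'(v_k+\delta),\qquad\gamma v_k=\gamma'(v_i+\delta).$$
Subtracting gives $(\gamma+\gamma')(v_i-v_k)=0$, although $v$ has distinct entries. ∎

**Proof of Theorem 3:** let $c$ be the geometric mixture minus the other. If $c\ne0$, apply Proposition 2 to an atom of positive mass. By (5), $c-c|_{\mathcal C}$ is again null, and it has fewer atoms. By induction it suffices to show that $c|_{\mathcal C}$ annihilates every $\mathbb P(\sigma;\cdot)$.

This follows from (1), once we handle leaves with a nonpositive entry, at which a denominator could vanish. Such leaves cancel in (5), because all atoms of $c$ are positive vectors. Each has exactly one nonpositive coordinate, so it can coincide only with leaves of the same index. The cancellations therefore persist when every $\delta_s$ is replaced by $\delta_s+t$. Apply (1) for generic small $t$, discard the cancelling terms, and let $t\to0$. ∎

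**Algebraic Preliminaries for Lemma 3:** fix $b\ge1$, and put $N=2^b$ and $j=b+1$. Let $\Bbbk$ be algebraically closed of characteristic $q$, with $q$ sufficiently large in terms of $b$. On $\Bbbk^{b+1}$ define

$$\ell_S(x)=x_0+\sum_{i\in S}x_i\quad(S\subseteq[b]),\qquad\nu(v)=\#\{S:\ell_S(v)=0\}.$$

Let $Y_1,\dots,Y_b$ be independent, equal to $1$ and $-1$ with probability $1/80$ each and to $0$ otherwise. Write $Y\cdot v=\sum_{i=1}^bY_iv_i$. Let $\operatorname{mult}_vF$ denote the order of vanishing of a polynomial $F$ at $v$.

**Lemma 5** (cf. [13, Lemma 6.2]). *Every $v\ne0$ satisfies $\nu(v)/N\le0.97\,\mathbb P(Y\cdot v=0)$.*

*Proof.* For large $q$, the linear forms with coefficients in $\{0,\pm1\}$ have the same ranks over $\Bbbk$ as over $\mathbb Q$. Some integer vector is therefore annihilated by exactly the same such forms as $v$, so we may assume $v\in\mathbb Z^{b+1}$. We may also assume $(v_1,\dots,v_b)\ne0$, since otherwise $\nu(v)=0$.

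On $\mathbb R/\mathbb Z$ put $\psi(\theta)=\sum_{i=1}^b\sin^2(\pi\theta v_i)$, and let $\psi_*=\max\psi\ge1$. Fourier inversion gives

$$\frac{\nu(v)}N\le\int\prod_i|\cos\pi\theta v_i|\le\int e^{-\psi/2},\qquad P_0:=\mathbb P(Y\cdot v=0)=\int\prod_i\Big(1-\frac{\sin^2\pi\theta v_i}{20}\Big)\ge\int e^{-\psi/16}.$$

Let $A_t=\{\psi\le t\}$. Since $\sqrt\psi$ is subadditive, $A_t+A_t\subseteq A_{4t}$. Every nonempty compact $A\subseteq\mathbb R/\mathbb Z$ satisfies $|A+A|\ge\min(1,2|A|)$ [10]. Hence $|A_t|\le|A_{4t}|/2$ for $t<\psi_*/4$, while $|A_t|\le|A_{4t}|/2+1/2$ for all larger $t$. Integrating against $\frac12e^{-t/2}dt$ gives

$$\int e^{-\psi/2}\le\tfrac12\int e^{-\psi/8}+\tfrac12e^{-\psi_*/8}\le\tfrac12(1+e^{-1/16})P_0\le0.97P_0,$$

where we used $P_0\ge e^{-\psi_*/16}$. ∎

**Lemma 6** (cf. [4, Theorem 2.2]). *Let $\ell_1,\dots,\ell_r$ be nonzero linear forms on a nonzero space over $\Bbbk$, with repetitions allowed. Let $Q$ be a form of degree $d$ with $\operatorname{mult}_vQ\ge d-\#\{i:\ell_i(v)\ne0\}$ for all $v\ne0$. Then $Q$ is a linear combination of products of $d$ of the $\ell_i$ with distinct indices.*

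*Proof.* We induct on the dimension and on $r$. The case $d=0$ is trivial. If $d>r$, then $Q$ vanishes everywhere and is zero. In dimension one the remaining cases are immediate.

Otherwise, restrict to $\ker\ell_r$ and discard the forms that vanish identically there. The hypothesis persists. So on this hyperplane, $Q$ agrees with a combination $Q_1$ of the required products. Each such product satisfies the hypothesis. Hence $Q-Q_1=\ell_rQ'$, where
$$\operatorname{mult}_vQ'\ge d-1-\#\{i<r:\ell_i(v)\ne0\}.$$
Apply the induction hypothesis to $Q'$. ∎

Write $X(p)=(1/\ell_S(p))_{S\subseteq[b]}$. The point of the next lemma is that the degree is only $b+1$, however many points are removed.

**Lemma 7.** *Let $p,p_1,\dots,p_\tau\in\Bbbk^{b+1}$ be points at which no $\ell_S$ vanishes, with no $p_k$ proportional to $p$. Suppose $\mathbb P(Y\cdot p=0)\le\rho$ and $\tau\le0.03/\rho-b-2$. Then some form $P$ of degree $j$ in $N$ variables satisfies $P(X(p))\ne0$ and $P(X(p_k))=0$ for all $k$.*

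*Proof.* Since $\rho\ge\mathbb P(Y=0)\ge1/N$, we have $\kappa:=1/(N\rho)\le1$. Define

$$F(x)=\prod_S\ell_S(x)^{\lceil q(1-\kappa)\rceil}\prod_{y:\ y\cdot p\ne0}(y\cdot x)^{\lceil0.97\,q\,\mathbb P(Y=y)/\rho\rceil}.$$

Then $F(p)\ne0$. For $q\ge2^b+3^b$ we have $\deg F\le q(N-0.03/\rho+1)$. By Lemma 5, for $v\ne0$,

$$\operatorname{mult}_vF\ge q(1-\kappa)\nu(v)+\frac{0.97q}{\rho}\big(\mathbb P(Y\cdot v=0)-\rho\big)\ge q(\nu(v)-1).$$

Since $\Bbbk$ is perfect, we can write $F=\sum_\alpha x^\alpha H_\alpha^q$, where $\alpha$ ranges over $\{0,\dots,q-1\}^{b+1}$ and each $H_\alpha$ is homogeneous. Choose $\alpha$ with $H_\alpha(p)\ne0$. Then
$$\deg H_\alpha\le\deg F/q\le N-j-\tau.$$

Apply the operator $\prod_{i=0}^b\partial_i^{q-1}$ to $F\prod_ix_i^{q-1-\alpha_i}$. It annihilates the terms indexed by $\alpha'\ne\alpha$ and leaves $\pm H_\alpha^q$. It has order $j(q-1)$, so
$$q\operatorname{mult}_vH_\alpha\ge q(\nu(v)-1)-j(q-1).$$
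As multiplicities are integers, $\operatorname{mult}_vH_\alpha\ge\nu(v)-j$.

Multiply $H_\alpha$ by linear forms that are nonzero at $p$, including one vanishing at each $p_k$, to obtain $Q$ of degree $N-j$. By Lemma 6, $Q/\prod_S\ell_S$ is a linear combination of products of $j$ reciprocals $1/\ell_S$. This combination is $P$. ∎

A list supplies only functions that are *linear* in each block's vector $X$. The next lemma trades degree for additional blocks.

**Lemma 8.** *Suppose $\bigotimes_{t=1}^TX_t^0$ lies in the span of the tensors $\bigotimes_{t=1}^TX_t^k$, $1\le k\le r$, over $\Bbbk$. Let $P_t$ be forms of degree $j$ with $P_t(X_t^0)\ne0$. Put $D_k=\#\{t:P_t(X_t^k)=0\}$. Then $\sum_{k=1}^r(1-1/j)^{D_k}\ge1$.*

*Proof.* Every form $P$ of degree $j$ has a square matrix $M$ of linear forms with $M^j=P\cdot\mathrm{Id}$ (cf. [2][5]). For a monomial, take a weighted cyclic shift. For a sum, let $\zeta$ be a primitive $j$-th root of unity, and take invertible $j\times j$ matrices with $U^j=V^j=\mathrm{Id}$ and $UV=\zeta VU$. If $M'$ and $M''$ serve for the two summands, then
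$$M'\otimes\mathrm{Id}\otimes U+\mathrm{Id}\otimes M''\otimes V$$
serves for their sum. Indeed, its two terms $\zeta$-commute, so the mixed terms of its $j$-th power vanish.

Choose $M_t$ for $P_t$, and apply the linear map $\bigotimes_tM_t$ to the assumed relation. The matrix $\bigotimes_tM_t(X_t^0)$ is invertible. Where $P_t$ vanishes we have $M_t^j=0$, so the rank of $M_t$ is at most a fraction $1-1/j$ of its size. Rank is multiplicative under tensor products and subadditive under sums, which gives the claim. ∎

**Proof of Lemma 3:** put $b=\lceil120\ln n\rceil$ and $T=\lceil4j\ln n\rceil$. Split $W$ into $O(1)$ groups of at most $n/600$ vectors. Draw items from $J$ without replacement, forming $T$ consecutive blocks of $b$ items for each group. Their union $R$ is a uniform subset of size $L=O(bT)=O(\log^3n)$.

Call a block $B$ *good* if $\mathbb P(Y\cdot u_B=0)\le16/n$. Say that it *separates* $w$ if $w_B$ is not a multiple of $u_B$. We claim that, conditionally on all earlier blocks, a block is good and separates a given $w\in W$ with probability at least $1/2$.

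Fix $J_0\subseteq J$ of size at least $n/2$ on which $u$ has distinct entries. Given the earlier positions, each position of the block holds an item of $J_0$ and has $Y_i\ne0$ with probability at least $\frac13\cdot\frac1{40}$. So no such position exists with probability at most $(119/120)^b\le1/n$.

Otherwise, condition on which position is the first such one, on $Y$, and on the items in the other positions. The item in that position is uniform on at least $n/3$ items of $J_0$, and at most one of them gives $Y\cdot u_B=0$. Thus the expectation of $\mathbb P(Y\cdot u_B=0)$ is at most $4/n$. By Markov's inequality, the block fails to be good with probability at most $1/4$.

The first item of the block fixes a ratio $w_i/u_i$. Each later item has a different ratio with conditional probability at least $\varepsilon/2$. So the block fails to separate $w$ with probability at most $(1-\varepsilon/2)^{b-1}\le1/4$. This proves the claim.

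Let $D_w$ count the good blocks in the group of $w$ that separate $w$. The claim gives
$$\mathbb E\,(1-1/j)^{D_w}\le(1-1/(2j))^T\le n^{-2}.$$
Hence, with probability $1-o(1)$,

$$\sum_{w\in W}(1-1/j)^{D_w}<1. \tag{7}$$

Assume (7), and fix $Z$. Define the sets $Z_t$ as in (2), using all the blocks in order, and put $p_t(w)=(w(Z_t),w_{B_t})$. By admissibility, no $\ell_S$ vanishes at these points.

By (3), it suffices to treat each group separately. We need a linear combination of the products (2) over its $T$ blocks that is nonzero at $u$ and vanishes on the group. Suppose there is none. Then $\bigotimes_tX(p_t(u))$ is a real linear combination of the tensors $\bigotimes_tX(p_t(w))$, with $w$ in the group.

We move this relation to large characteristic. Let $q_0$ be large in terms of $b$. Consider the subring of $\mathbb R$ generated by the entries of these vectors, the coefficients of the relation, $1/q_0!$, and the inverses of all nonzero numbers of the following three kinds:

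- the values of the $\ell_S$ at $p_t(u)$ and $p_t(w)$;
- the numbers $y\cdot u_{B_t}$ with $y\in\{0,\pm1\}^b$;
- the $2\times2$ minors of the pairs $p_t(u),p_t(w)$.

This ring is finitely generated, so its quotient by a maximal ideal is a finite field, of characteristic $q>q_0$. Let $\Bbbk$ be the algebraic closure of that field. The relation holds over $\Bbbk$, and all the listed nonzero numbers remain nonzero.

For a good block, apply Lemma 7 with $\rho=16/n$, noting that $n/600\le0.03n/16-b-2$. It gives a form $P_t$ that is nonzero at $X(p_t(u))$ and vanishes at $X(p_t(w))$ for every member $w$ of the group that the block separates. For any other block, let $P_t$ be the $j$-th power of a coordinate. Lemma 8 now contradicts (7). ∎
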